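\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}
\newtheorem{remark}[theo]{Remark}
\newtheorem{auxiliary}{Auxiliary result}
\renewcommand{\theauxiliary}{A.\arabic{auxiliary}}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\ee{\mathrm{e}}
\def\Ccoe{C_{\mathrm{coe}}}
\def\sgn{\operatorname{sgn}}
\def\supp{\operatorname{supp}}
\newcommand{\op}[1]{[\![#1]\!]}

\begin{document}

\title{Globally convergent online identification of a threshold reaction coefficient from finitely many boundary sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
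We construct a model reference adaptive system that identifies a spatially varying coefficient of a semilinear heat equation in dimension $d\ge2$ without interior measurements. It uses finitely many actuators and sensors on an arbitrarily small part of the boundary, and a bounded probing input. The reaction term is piecewise linear in the state, with a kink at the rest state whose size is the unknown coefficient. This coefficient is supported in a known convex compact subset of the domain and obeys a known, arbitrarily large bound in $H^s$, $s\ge(d+3)^2$. We prove that the averaged update law is coercive on the whole admissible set. Parameter and state therefore converge from every admissible initial guess, under persistent white noise, at the rate $(t/\log t)^{-s/(2s+2d+3)}$. Up to the logarithm this rate is optimal for the parameter, even among feedback experiments that use the whole boundary. Unknown dissipative higher order terms are allowed at a slower algebraic rate. For smooth monotone reaction terms no algebraic rate is possible.

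\section{Introduction}\label{sec:intro}
An online identification method improves its estimate of an unknown parameter while the data arrive. In a model reference adaptive system (MRAS), a copy of the model runs next to the true system, and the mismatch of the two drives the parameter. For evolution equations that are linear in the parameter, the theory is due to Baumeister, Scondo, Demetriou and Rosen \cite{BSDR}. Kaltenbacher and Nguyen \cite{KN} extended it to nonlinear parameter dependence. They assume that the whole state is measured and that the model is coercive with respect to the parameter, and they pose partial observations and model perturbations as open problems. The recent implementations \cite{KAN,AKN} also use the whole state.

Partial observations are treated in \cite{Kugler,BK}. There, parameter convergence rests on persistence of excitation. In \cite{BK} it also rests on link conditions that involve the unobserved part of the error. With a scalar output one can estimate coefficients of the transfer function \cite{CSN}, but the step from these to a general spatially varying coefficient is left open. We know of no adaptive law that has been proved to converge to an infinite dimensional coefficient in several space dimensions from finitely many boundary sensors. A basic obstacle is that inverse boundary problems of diffusion type are typically exponentially unstable \cite{Mandache,KRS}. This excludes coercivity in Sobolev norms and leads to logarithmic statistical rates \cite{AN}.

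We show that the obstacle disappears when the reaction term has a threshold, as in $qu+\psi(q)\max\{u,0\}$. The surface on which the state crosses the threshold can be moved by the boundary input, and it serves as an interior probe. Our central result, Theorem \ref{th:coe}, is a boundary version of the coercivity condition of \cite{KN}. It holds for smooth, compactly supported coefficients of any prescribed size, with a fixed finite number of actuators and sensors. It yields a globally convergent MRAS (Theorem \ref{th:main}) whose rate is minimax optimal up to a logarithm (Theorem \ref{th:lower}).

Nonlinearity has been used before as a tool in inverse boundary problems, by expansion at small amplitude; see \cite{LLLS} and, for nonsmooth powers, \cite{LLST}. Our nonlinearity is positively homogeneous of degree one, so no choice of amplitude weakens it. Instead we use exponential solutions with a large parameter, in the tradition of \cite{SU,Isakov}. Alberti and Santacesaria \cite{AS} used such a parameter to obtain a globally convergent iteration for finite dimensional potentials. We also borrow the Runge approximation from a boundary patch \cite{Lax,AU}, the hodograph transform \cite{KiNi}, and the pseudodifferential treatment of generalized Radon transforms \cite{Beylkin,HZ}.

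The rest of this section describes the model, the adaptive system and the main results. Section \ref{sec:error} derives convergence from coercivity, and Section \ref{sec:coe} proves coercivity. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:ex} gives examples. Three facts on linear elliptic equations are proved in the Appendix.

\subsection{The underlying state system}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected open set with smooth boundary, and let $\Gamma\subset\partial\Omega$ be open and nonempty. The exact state solves
\begin{equation}\label{plant}
\begin{aligned}
D_tu^*-\Delta u^*+f(q^*,u^*)+\tilde f(t,x,u^*)&=0&&\text{in }\Omega\times(0,\infty),\\
\partial_\nu u^*+u^*&=g&&\text{on }\partial\Omega\times(0,\infty),
\end{aligned}
\end{equation}
with $u^*(0)=u_0^*$. Here $g$ is the input, $\tilde f$ is a model perturbation, and
\begin{equation}\label{f}
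f(q,u)=\alpha(q)u+q|u|.
\end{equation}
The parameter is normalized to be the size of the kink. Other parametrizations appear in Section \ref{sec:ex}.

Fix any orthonormal basis $b_1,b_2,\dots$ of $L^2(\Gamma)$ that consists of bounded functions, extended by zero to $\partial\Omega$. The first $m$ of them are the actuators and sensors. That is, $g(t)\in\operatorname{span}\{b_1,\dots,b_m\}$, and we observe
\begin{equation}\label{obs}
dz=Gu^*\,dt+\delta\,dW,\qquad Gu=\Big(\int_\Gamma b_iu\,dS\Big)_{i=1}^m,
\end{equation}
where $W$ is a standard Brownian motion in $\R^m$ and $\delta\ge0$ is fixed.

\begin{assumption}\label{ass}\quad
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The function $\alpha\in C^\infty([0,\bar q])$ is known, $\alpha(0)=0$ and $\alpha(q)\ge q$.
\item\label{A2} The unknown parameter $q^*$ belongs to
\[\cK=\{q\in H^s(\R^d):\ \supp q\subset D,\ 0\le q\le\bar q,\ \|q\|_{H^s}\le M\}.\]
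The compact convex set $D\subset\Omega$ with nonempty interior, the integer $s\ge(d+3)^2$ and the numbers $\bar q,M>0$ are known, but otherwise arbitrary.
\item\label{A3} The initial state and the perturbation are unknown, and $|u_0^*|\le1$. The function $\tilde f$ is measurable and locally Lipschitz in $u$, uniformly in $(t,x)$. It satisfies $u\,(f(q^*,u)+\tilde f)\ge0$, and $|\tilde f|\le C_0u^2$ for $|u|\le1$.
\end{enumerate}
\end{assumption}
By \ref{A1}, $f(q,\cdot)$ is nondecreasing. For $|g|\le1$, problem \eqref{plant} has a unique bounded weak solution, and $|u^*|\le1$ by the maximum principle.

\subsubsection*{Notation}
\begin{itemize}[label=]
\item $D\subset D_1\subset D_2\subset D_3\subset\Omega$, where the $D_j$ are compact and convex and each set lies in the interior of the next. The cutoff $\chi\in C_c^\infty(\operatorname{int}D_1)$ equals one near $D$.
\item $L$ is such that $\Omega\subset\{|x|<L-1\}$, and $B=\{|x|\le L\}$.
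\item $\lambda>0$ is the first eigenvalue of $-\Delta$ on $\Omega$ under the condition $\partial_\nu u+u=0$.
\item $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L^2$.
\item $\phi_j$ is the real trigonometric orthonormal basis on $[-L,L]^d$, with $(1-\Delta)\phi_j=\Lambda_j\phi_j$ and $\Lambda_j$ nondecreasing. We set $\|e\|_a^2=\sum_j\Lambda_j^a(e,\phi_j)^2$. For functions supported in $D_3$ this is equivalent to the norm of $H^a(\R^d)$.
\item $\kappa=(d+3)/2$, and $\Pi$ is the metric projection onto the convex set $\cK$ with respect to $\|\cdot\|_{-\kappa}$.
\end{itemize}

\subsection{The adaptive system}
A \emph{probe} is a point $\xi=(O,c)$ of $\Xi=SO(d)\times[-L,L]$, and $\Xi$ carries the uniform probability measure. Let $\omega$ and $\theta$ be the first and the last column of $O$, and put
\[\ell(x,\xi)=\theta\cdot x-c.\]
Fix $\rho>0$. Since $\omega\perp\theta$, both $\ee^{\rho\omega\cdot x}\ell$ and $\ee^{-\rho\omega\cdot x}$ solve $(-\Delta+\rho^2)U=0$. Let $Pg$ be the solution of this equation in $\Omega$ with $\partial_\nu U+U=g$. We define $g_\xi,\mu_\xi\in\operatorname{span}\{b_1,\dots,b_m\}$ as the minimizers of
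\begin{equation}\label{ls}
\|Pg-\ee^{\rho\omega\cdot x}\ell\|_{L^2(D_3)}\qquad\text{and}\qquad\|P\mu-\ee^{-\rho\omega\cdot x}\|_{L^2(D_3)}.
\end{equation}
These linear least squares problems do not involve the parameter. We identify $\mu_\xi$ with its coefficient vector in $\R^m$, and choose $A_0>0$ with $A_0|g_\xi|\le1$ for all $\xi$.

Time is divided into windows $I_n=(t_n,t_{n+1}]$, where $t_1=0$ and $t_{n+1}-t_n=1+\lambda^{-1}\log(n+1)$. Let $\xi_1,\xi_2,\dots$ be independent uniform probes, independent of $W$. Start from any $q_1\in\cK$ and from $u(0)=0$. On $I_n$ we set $q(t)=q_n$, apply the input
\begin{equation}\label{input}
g(t)=A_n\ee^{\rho^2(t-t_{n+1})}g_{\xi_n},
\end{equation}
and run the reference model
\begin{equation}\label{ref}
D_tu-\Delta u+f(q_n,u)=0,\qquad\partial_\nu u+u=g.
\end{equation}
At the end of the window the parameter is updated by
\begin{align}
\varrho_n&=\frac1{A_n}\int_{t_{n+1}-1}^{t_{n+1}}\ee^{\rho^2(t_{n+1}-t)}\,\mu_{\xi_n}\cdot(dz-Gu\,dt),\qquad
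w_n=\frac{\ee^{-\rho\omega_n\cdot x}}{A_n}\,u(t_{n+1}),\label{res}\\
q_{n+1}&=\Pi\Big(q_n-\frac\gamma n\,\varrho_n\Psi_n\Big),\qquad
\Psi_n=\sum_{j\le h_n^{-d}}\Lambda_j^\kappa\,(\chi|w_n|,\phi_j)\,\phi_j.\label{update}
\end{align}
The correction is a scalar output error times a filtered absolute value of the reference state. The method stores no past data, does not differentiate the data and solves no adjoint equation. We use two choices of resolution and amplitude:
\begin{alignat}{2}
h_n&=n^{-1/(2s+2d+3)},\qquad&A_n&=A_0,\label{choiceE}\\
h_n&=n^{-1/(4s+3d+6)},&A_n&=A_0h_n^{s+\kappa}.\label{choiceP}
\end{alignat}
In both cases $|g|\le1$.

\begin{theo}\label{th:main}
Let Assumption \ref{ass} hold. There are $\gamma_0,\rho_0$, and for each $\rho\ge\rho_0$ an integer $m_0(\rho)$, depending only on the known data, such that the following holds for $\gamma\ge\gamma_0$, $\rho\ge\rho_0$ and $m\ge m_0(\rho)$. Put $E(t)=\|q(t)-q^*\|^2+\|u(t)-u^*(t)\|^2$.
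\begin{enumerate}[label=(\roman*)]
\item If $\tilde f=0$ and \eqref{choiceE} is used, then
\[\E\,E(t)\le C\Big(\frac{\log t}t\Big)^{\frac{2s}{2s+2d+3}}\qquad\text{for }t\ge2.\]
\item For any $\tilde f$ as in \ref{A3}, the choice \eqref{choiceP} gives the same bound with exponent $\frac{2s}{4s+3d+6}$.
\end{enumerate}
In both cases $E(t)\to0$ almost surely. The constant $C$ is independent of $q^*,q_1\in\cK$ and of $u_0^*$, and it depends on $\tilde f$ only through $C_0$.
\end{theo}

For the lower bounds we admit a much larger class of methods. Let $u_0^*=0$, $\tilde f=0$ and $\delta>0$. The whole trace $u^*|_{\partial\Omega}$ is observed in white noise of level $\delta$ on $\partial\Omega\times(0,\infty)$. An \emph{experiment} chooses an input with $|g|\le1$ on all of $\partial\Omega$, as a measurable function of the past observations and of independent randomness. Let $\mathfrak R(t)$ be the infimum of $\sup_{q^*\in\cK}\E\|\hat q-q^*\|^2$ over all experiments and all estimators $\hat q$ that use the data up to time $t$.

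\begin{theo}\label{th:lower}
Let $\cK$ be as in \ref{A2}.
\begin{enumerate}[label=(\roman*)]
\item If $f$ is given by \eqref{f} and \ref{A1}, then $\mathfrak R(t)\ge C^{-1}t^{-2s/(2s+2d+3)}$ for large $t$.
\item If instead $f\in C^\infty([0,\bar q]\times\R)$, $f(q,0)=0$ and $\partial_uf\ge0$, then $t^a\mathfrak R(t)\to\infty$ for every $a>0$.
\end{enumerate}
\end{theo}

\subsection*{Discussion of assumptions}
\begin{remark}
No excitation or coercivity condition is assumed. In exchange, the method chooses the input, and the kink must lie at the rest state. Theorem \ref{th:lower}(ii) shows that, for monotone reaction terms, some lack of smoothness is necessary for an algebraic rate.
\end{remark}
\begin{remark}
If $\Omega$ is convex, the condition on $D$ says only that $q^*$ vanishes in a known neighbourhood of the boundary. The bound on $s$ has not been optimized. The numbers $\rho_0$ and $m_0$ come from compactness arguments and may be large, but they do not depend on time or on the desired accuracy.
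\end{remark}

\section{Convergence analysis of the error system}\label{sec:error}
\subsection{Profiles and coercivity}
For $q\in\cK$ let $U_{q,\xi}\in H^1(\Omega)$ be the unique solution of the monotone problem
\begin{equation}\label{profile}
(-\Delta+\rho^2)U+f(q,U)=0,\qquad\partial_\nu U+U=g_\xi.
\end{equation}
It satisfies $|U_{q,\xi}|\le1/A_0$. As $f(q,\cdot)$ is positively homogeneous, $A_n\ee^{\rho^2(t-t_{n+1})}U_{q,\xi_n}$ solves the unperturbed state equation with parameter $q$ and input \eqref{input}. We write
\[w_{q,\xi}=\ee^{-\rho\omega\cdot x}U_{q,\xi},\qquad Y(q,\xi)=\mu_\xi\cdot GU_{q,\xi}.\]

\begin{theo}\label{th:coe}
Assume \ref{A1} and \ref{A2}. There are $\Ccoe,C>0$, $\rho_0$ and $m_0(\rho)$ such that for $\rho\ge\rho_0$, $m\ge m_0(\rho)$, all $q,q^*\in\cK$ and all $e\in L^2([-L,L]^d)$,
\begin{align}
\|(e,\chi|w_{q,\cdot}|)\|_{L^2(\Xi)}&\le C\|e\|_{-\kappa},\label{c1}\\
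\|Y(q^*,\cdot)-Y(q,\cdot)\|_{L^2(\Xi)}&\le C\|q-q^*\|_{-\kappa},\label{c2}\\
\int_\Xi\big(Y(q^*,\xi)-Y(q,\xi)\big)\,(q-q^*,\chi|w_{q,\xi}|)\,d\xi&\ge\Ccoe\|q-q^*\|_{-\kappa}^2.\label{c3}
\end{align}
\end{theo}
By \eqref{c1} and \eqref{c3}, the reverse of \eqref{c2} also holds. So the degree of ill-posedness is exactly $\kappa$. We prove Theorem \ref{th:coe} in Section \ref{sec:coe} and now deduce Theorem \ref{th:main}, with $\gamma_0=1/\Ccoe$. In the rest of this section, constants may depend on $\rho,m,\gamma,\delta$ and $C_0$.

\subsection{Decay of transients}
Put $\beta_n=h_n^{s+\kappa}$. Both \eqref{choiceE} and \eqref{choiceP} give
\begin{equation}\label{balance}
\frac{h_n^{-\kappa}}n\le\beta_n,\qquad\frac{h_n^{-d}}{nA_n^2}\le C\beta_n^2,\qquad\frac1n\le CA_n.
\end{equation}
The first Robin eigenfunction is positive on $\overline\Omega$. Hence, by comparison, a solution of $D_tv-\Delta v+Vv=F$ with $V\ge0$ and Robin data $g$ obeys
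\begin{equation}\label{comp}
\|v(t)\|_\infty\le C\big(\ee^{-\lambda(t-t')}\|v(t')\|_\infty+\sup|F|+\sup|g|\big),
\end{equation}
with the suprema taken over $(t',t)$. By \ref{A1} and \ref{A3}, both $u$ and $u^*$ solve such equations with $F=0$. Taking $t'=t_{n-1}$ we get $|u|+|u^*|\le C(n^{-1}+A_{n-1})\le CA_n$ on $I_n$ for $n\ge2$; the last bound is trivial for $n=1$. So $|\tilde f(t,x,u^*)|\le CA_n\beta_n$ on $I_n$ in both cases of the theorem.

The difference $u^*-A_n\ee^{\rho^2(t-t_{n+1})}U_{q^*,\xi_n}$ solves an equation of the same type on $I_n$, because $f(q^*,\cdot)$ is monotone. It has zero Robin data and source $-\tilde f$. By \eqref{comp} with $t'=t_n$, it is $O(A_n\beta_n)$ on $[t_{n+1}-1,t_{n+1}]$. Likewise, $u-A_n\ee^{\rho^2(t-t_{n+1})}U_{q_n,\xi_n}=O(A_n/n)$ there. Therefore
\begin{equation}\label{transient}
\varrho_n=Y(q^*,\xi_n)-Y(q_n,\xi_n)+O(\beta_n)+\mathcal N_n,\qquad\|w_n-w_{q_n,\xi_n}\|_\infty\le C/n.
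\end{equation}
Given $\xi_n$ and the past up to $t_n$, the noise term $\mathcal N_n$ is a centred Gaussian of variance at most $CA_n^{-2}$, and all other terms are determined.

\subsection{Convergence of parameter and state}
Let $e_n=q_n-q^*$. Let $\E_n$ be the expectation given the past up to $t_n$, before $\xi_n$ is drawn. Define $\Psi_n^0$ like $\Psi_n$, with $w_{q_n,\xi_n}$ in place of $w_n$. Since $\Lambda_j\simeq j^{2/d}$, \eqref{balance} and \eqref{transient} give $\|\Psi_n-\Psi_n^0\|_{-\kappa}\le C\beta_n$. Applying \eqref{c1} to each $\phi_j$ gives
\[\E_n\|\Psi_n^0\|_{-\kappa}^2=\sum_{j\le h_n^{-d}}\Lambda_j^\kappa\,\E_n(\chi|w_{q_n,\xi_n}|,\phi_j)^2\le Ch_n^{-d}.\]
As $Y$ is bounded, it follows that $\E_n\|\varrho_n\Psi_n\|_{-\kappa}^2\le CA_n^{-2}h_n^{-d}\le Cn\beta_n^2$.

Next, $(e_n,\Psi_n^0)_{-\kappa}=(\bar e_n,\chi|w_{q_n,\xi_n}|)$, where $\bar e_n$ is the truncation of $e_n$ to the indices $j\le h_n^{-d}$. We have $\|e_n-\bar e_n\|_{-\kappa}\le C\beta_n$, since $\|e_n\|_s\le C$. Thus \eqref{c1}--\eqref{c3} and \eqref{transient} yield
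\[\E_n\big[\varrho_n(e_n,\Psi_n)_{-\kappa}\big]\ge\Ccoe\|e_n\|_{-\kappa}^2-C\beta_n\|e_n\|_{-\kappa}-C\beta_n^2\ge\tfrac12\Ccoe\|e_n\|_{-\kappa}^2-C\beta_n^2.\]
The projection $\Pi$ is nonexpansive and fixes $q^*$. With $\gamma\Ccoe\ge1$ we arrive at
\begin{equation}\label{lyap}
\E_n\|e_{n+1}\|_{-\kappa}^2\le\Big(1-\frac1n\Big)\|e_n\|_{-\kappa}^2+\frac{C\beta_n^2}n.
\end{equation}
Here $\beta_n^2=n^{-a}$ with $0<a<1$. Multiplying by $n$ and summing gives $\E\|e_n\|_{-\kappa}^2\le C\beta_n^2$. Moreover, $\|e_n\|_{-\kappa}^2+C\sum_{j\ge n}\beta_j^2/j$ is a nonnegative supermartingale whose mean tends to zero, so it tends to zero almost surely. Interpolation gives $\|e_n\|\le C\|e_n\|_{-\kappa}^{s/(s+\kappa)}$. Hence $\|e_n\|\to0$ almost surely, and $\E\|e_n\|^2\le Ch_n^{2s}$ by Jensen's inequality.

Finally, test the equation for $r=u-u^*$ with $r$ and use the monotonicity of $f(q^*,\cdot)$. This gives
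\[\frac d{dt}\|r\|^2+\lambda\|r\|^2\le C(\|e_n\|^2+\beta_n^2)\qquad\text{on }I_n.\]
For $t\in I_n$, $t\ge2$, we have $n\simeq t/\log t$. Gronwall's lemma completes the proof of Theorem \ref{th:main}.\qed

\section{Verification of coercivity}\label{sec:coe}
The idea is that $w_{q,\xi}$ is close to $\ell$ for large $\rho$, and that the second derivative of $\int e\,|\theta\cdot x-c|\,dx$ with respect to $c$ is twice the Radon transform of $e$. Since $\rho$ stays fixed while $h_n\to0$, we cannot replace the zero set of $w_{q,\xi}$ by a hyperplane. We have to work with the curved level sets themselves.

In this section constants are independent of $\rho,m,\xi$ and of $q,q^*\in\cK$. Put $N_1=3d+7$ and $N=N_1+d(d+1)/2$. Since $s>N+2+d/2$, the set $\cK$ is bounded in $C^{N+2}$.

\subsection{Transforms along curved hypersurfaces}
For a bounded function $\Phi(x,\xi)$, and for $e\in L^2$ supported in $D_1$, put
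\[T[\Phi]e(\xi)=\int e(x)\Phi(x,\xi)\,dx,\qquad\op\Phi=\sup_e\frac{\|T[\Phi]e\|_{L^2(\Xi)}}{\|e\|_{-\kappa}}.\]

\begin{lemma}\label{lem:radon}
\begin{enumerate}[label=(\roman*)]
\item $\op1<\infty$, and $\op{a\Phi}\le C\sup_\xi\|a(\cdot,\xi)\|_{C^{N_1-1}(B)}\op\Phi$.
\item Let $\tilde\ell=\ell-\sigma-p$, where $\sigma\in[-4L,4L]$ is a constant and $\|p\|_{C^{N_1}(B\times\Xi)}\le\epsilon$. If $\epsilon$ is small enough, then $\op{\,|\tilde\ell|\,}\le C$.
\item If in addition $\sigma=0$, then, with a constant $c_0>0$,
\[\|T[|\tilde\ell|]e\|_{L^2(\Xi)}\ge c_0\|e\|_{-\kappa},\qquad\big|(T[\ell]e',T[|\tilde\ell|]e)_{L^2(\Xi)}\big|\le C\epsilon\|e'\|_{-\kappa}\|e\|_{-\kappa}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first claim is clear. For the second, cut off $a$ outside $D_1$ and expand it in a Fourier series in $x$. The coefficient of index $j\in\mathbb Z^d$ is bounded by $C\langle j\rangle^{1-N_1}$ times the norm of $a$, uniformly in $\xi$. Multiplication by the corresponding exponential has norm $O(\langle j\rangle^\kappa)$ in $H^{-\kappa}$. The resulting series converges.

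(ii), (iii) Extend $p$ to $c\in\R$ with norm $O(\epsilon)$. By the implicit function theorem,
\[\tilde\ell=a(x,\xi)\,\big(\varphi(x,O)-\sigma-c\big),\qquad\|\varphi-\theta\cdot x\|_{C^{N_1}}+\|a-1\|_{C^{N_1-1}}\le C\epsilon.\]
By (i) it suffices to treat $a=1$.

Let $\nu_O$ be the image of the measure $e\,dx$ under $\varphi(\cdot,O)-\sigma$. Then $H=T[|\tilde\ell|]e(O,\cdot)$ is the convolution of $\nu_O$ with $|\cdot|$. On $[-L,L]$ we may cut off this kernel smoothly, and then its Fourier transform is $O(\langle\tau\rangle^{-2})$. So $\|H\|_{L^2(-L,L)}\le C\|\nu_O\|_{H^{-2}(\R)}$. If $\sigma=0$, the reverse inequality holds too, because $H''=2\nu_O$ and $\nu_O$ is supported in $[-L+\frac12,L-\frac12]$. For (ii) and the first part of (iii) it remains to prove
\begin{equation}\label{Jphi}
J(\varphi):=\int_{SO(d)}\int_0^\infty\langle\tau\rangle^{-4}\Big|\int e(x)\ee^{-i\tau\varphi(x,O)}dx\Big|^2d\tau\,dO\simeq\|e\|_{-\kappa}^2.
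\end{equation}
Put $\mathfrak m_0(k)=|k|^{1-d}\langle k\rangle^{-4}$. Then $J(\theta\cdot x)$ is a constant multiple of $\int\mathfrak m_0|\hat e|^2dk$. This is equivalent to $\|e\|_{-\kappa}^2$, since $2\kappa=d+3$ and $\sup_{|k|\le1}|\hat e(k)|\le C\|e\|_{-\kappa}$.

We now compare $J(\varphi)$ with $J(\theta\cdot x)$. On a cap of the unit sphere choose a smooth map $\vartheta\mapsto O_\vartheta\in SO(d)$ such that $O_\vartheta$ has last column $\vartheta$. Let $\pi$ be a smooth probability density with compact support in the cap. By invariance of Haar measure, we may replace $O$ by $OO_\vartheta$ in \eqref{Jphi} and integrate against $\pi(\vartheta)\,d\vartheta$. For fixed $O$ and $k=\tau O\vartheta$, the integral over $(\tau,\vartheta)$ is
\[\iiint e(x)e(x')\,\ee^{-i(\bar\varphi(x,k)-\bar\varphi(x',k))}\,\mathfrak m(k)\,dk\,dx\,dx',\qquad\mathfrak m(k)=\pi(\vartheta)\mathfrak m_0(k),\]
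where $\bar\varphi(x,k)=\tau\varphi(x,OO_\vartheta)$. It converges absolutely. We extend $\bar\varphi$ to all directions by cutting off $\bar\varphi-x\cdot k$ outside $\supp\pi$.

Following Kuranishi's change of variables, write the phase as $(x-x')\cdot k'$, with $k'=\int_0^1\nabla_x\bar\varphi(x'+t(x-x'),k)\,dt$. The map $k\mapsto k'$ is homogeneous of degree one, and $k'-k$ is $O(\epsilon)$ in $C^{N_1-1}(B\times B\times\{|k|=1\})$. So it is a diffeomorphism of $\R^d\setminus\{0\}$. Integrating in $k'$ gives the linear phase and an amplitude $\mathfrak m(k')+\mathfrak r(x,x',k')$. The derivatives of $\mathfrak r$ in $(x,x')$ up to order $N_1-2$ are bounded by $C\epsilon\,\mathfrak m_0(k')$. We expand $\mathfrak r$ in a Fourier series in $(x,x')$ as in (i). By the Cauchy--Schwarz inequality, its contribution is at most
\[C\epsilon\sum_{j,j'\in\mathbb Z^d}\langle(j,j')\rangle^{2-N_1}\langle j\rangle^\kappa\langle j'\rangle^\kappa\,\|e\|_{-\kappa}^2\le C\epsilon\|e\|_{-\kappa}^2,\]
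since $N_1-2>2d+2\kappa$. Thus $|J(\varphi)-J(\theta\cdot x)|\le C\epsilon\|e\|_{-\kappa}^2$, which proves \eqref{Jphi}.

The bilinear form in (iii) has the kernel $\int_\Xi\ell(x',\xi)\,|\varphi(x,O)-c|\,d\xi$. Integration in $c$ gives a polynomial in $\varphi$ and $\theta\cdot x'$. So the kernel differs by $O(\epsilon)$ in $C^{N_1}(D_2\times D_2)$ from its value for $\varphi=\theta\cdot x$. That value is zero, by the symmetry $(\theta,c)\mapsto(-\theta,-c)$.
\end{proof}

\subsection{Reduction to a slab}
Fix $q\in\cK$ and write $w=w_{q,\xi}$. Put $V=\alpha(q)+q\sgn w\ge0$, so that $f(q,w)=Vw$. For the analysis we need the adjoint profile $v=\ee^{\rho\omega\cdot x}U'$, where
\begin{equation}\label{adjoint}
(-\Delta+\rho^2+V)U'=0,\qquad\partial_\nu U'+U'=\mu_\xi.
\end{equation}
Let $\cR$ be the inverse of $-\Delta+\rho^2$ with zero Robin data. Set
\[\cL_\pm=-\Delta\mp2\rho\,\omega\cdot\nabla,\quad\cR_\pm=\ee^{\mp\rho\omega\cdot x}\cR\,\ee^{\pm\rho\omega\cdot x},\quad
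\iota_+=\ee^{-\rho\omega\cdot x}Pg_\xi-\ell,\quad\iota_-=\ee^{\rho\omega\cdot x}P\mu_\xi-1.\]
Then $w$ and $v$ are the unique solutions of
\begin{equation}\label{LS}
w=\ell+\iota_+-\cR_+f(q,w),\qquad v=1+\iota_--\cR_-(Vv).
\end{equation}
Let $\cG_\pm$ be the Dirichlet inverse of $\cL_\pm$ on the slab $\Sigma_\xi=\{|\ell|<4L\}\supset\Omega$, and let $K_\pm(x,x',\xi)$ be the kernel of $\cR_\pm-\cG_\pm$. Choose $\tilde\chi\in C_c^\infty(\operatorname{int}D_2)$ equal to one on $D_1$, and define
\[S_0^\pm=\cL_\pm(\tilde\chi\iota_\pm),\qquad S_1^\pm(x,x')=-\tilde\chi(x')\,\cL_\pm\big(\tilde\chi K_\pm(\cdot,x')\big)(x).\]
By Auxiliary results \ref{aux:kernel} and \ref{aux:runge}, we can take first $\rho$ and then $m\ge m_0(\rho)$ so large that these functions and all their derivatives in $(x,x',\xi)$ up to order $3N$ are bounded by one. We assume this from now on. We write $\epsilon$ for quantities that tend to zero as $\rho\to\infty$, uniformly in such $m$ and in $q,q^*\in\cK$.

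Suppose that $\tilde w-\ell$ and $\tilde v-1$ lie in $H^2\cap H_0^1(\Sigma_\xi)$ and satisfy
\begin{align}
\cL_+\tilde w&=-F,& F&:=f(q,\tilde w)-S_0^+-\int S_1^+(\cdot,x')f(q,\tilde w)(x')\,dx',\label{slabw}\\
\cL_-\tilde v&=-F',& F'&:=V\tilde v-S_0^--\int S_1^-(\cdot,x')(V\tilde v)(x')\,dx'.\label{slabv}
\end{align}
Then $\tilde w=\ell-\cG_+f(q,\tilde w)+\tilde\chi\,(\iota_+-K_+f(q,\tilde w))$, so $\tilde w$ satisfies the first equation of \eqref{LS} on $D_1$. The function $f(q,\tilde w)$ is supported in $D$, and uniqueness gives $\tilde w=w$ on $D_1$. In the same way $\tilde v=v$ on $D_1$.

\subsection{Regularity of the level sets}
We solve \eqref{slabw} and \eqref{slabv} with the value of $\tilde w$ as a coordinate. Let $\Sigma=\R^{d-1}\times(-4L,4L)$, with points $y=(y',\sigma)$, and let $\cM=\R^{d-1}\times\Xi$. Since $\dim\cM=d(d+1)/2$, the space $H^N(\cM)$ is an algebra and embeds into $C^{N_1}$. For $j=0,1,2$ let $\cE^j$ be the space of functions of $(y,\xi)$ whose derivatives in $y$ up to order $j$ belong to $L^2((-4L,4L);H^N(\cM))$.

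We have $\cE^1\subset C([-4L,4L];H^N(\cM))$. Therefore $\cE^1$ is an algebra and acts on $\cE^0$ by multiplication. Let $\Theta(y,\xi,\eta)$ be of class $C^{N+2}$ and vanish for $|y'|\ge L$. The composition estimate in $H^N(\cM)$ and the chain rule show that $\eta\mapsto\Theta(\cdot,\cdot,\eta)$ is bounded and Lipschitz from the unit ball of $\cE^1$ to $\cE^1$, with constants at most $C\|\Theta\|_{C^{N+2}}$.

\begin{lemma}\label{lem:hodo}
For large $\rho$ there are $\eta,\zeta\in\cE^2$, of norm at most $\epsilon$ and zero on $\partial\Sigma$, such that
\[x(y)=O\,\big(y',\,c+\sigma+\eta(y,\xi)\big)\]
is a $C^1$ diffeomorphism of $\Sigma$ onto $\Sigma_\xi$, and
\[w(x(y))=\sigma,\qquad v(x(y))=1+\zeta(y,\xi)\qquad\text{whenever }x(y)\in D_1.\]
\end{lemma}
\begin{proof}
Let $\eta,\zeta\in\cE^2$ be small and vanish on $\partial\Sigma$. Their gradients are continuous and uniformly small, so $x(\cdot)$ is a diffeomorphism. Define $\tilde w(x(y))=\sigma$ and $\tilde v(x(y))=1+\zeta$. Then $\tilde w-\ell$ and $\tilde v-1$ lie in $H^2\cap H_0^1(\Sigma_\xi)$. In the coordinates $y$,
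\[\cL_\pm=-a:\nabla^2\mp2\rho\,\partial_1+(\cL_\pm\tilde w)\,\partial_\sigma,\qquad a_{ij}=\nabla_xy_i\cdot\nabla_xy_j.\]
The matrix $a$ is a rational function of $\nabla\eta$ that equals $I$ at zero. We apply this formula to $\ell=\sigma+\eta$, which satisfies $\cL_\pm\ell=0$:
\begin{equation}\label{both}
(1+\eta_\sigma)\,\cL_\pm\tilde w=a:\nabla^2\eta\pm2\rho\,\partial_1\eta.
\end{equation}
So \eqref{slabw} is equivalent to
\begin{equation}\label{eqeta}
(-\Delta-2\rho\partial_1)\eta=(a-I):\nabla^2\eta+(1+\eta_\sigma)F.
\end{equation}
When this holds, adding the two cases of \eqref{both} gives $\cL_-\tilde w=F+2a:\nabla^2\eta/(1+\eta_\sigma)$. Then \eqref{slabv} is equivalent to
\begin{equation}\label{eqzeta}
(-\Delta+2\rho\partial_1)\zeta=(a-I):\nabla^2\zeta-\frac{2a:\nabla^2\eta}{1+\eta_\sigma}\,\zeta_\sigma-F\zeta_\sigma-F'.
\end{equation}
Note that no factor $\rho$ is left on the right hand sides.

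Take the Fourier transform in $y'$ and the sine series in $\sigma$. The Dirichlet inverses of the operators on the left, again denoted by $\cG_\pm$, become the multipliers $(|k|^2\mp2i\rho k_1)^{-1}$, where $|k|\ge\pi/(8L)$. They are bounded from $L^2(\Sigma)$ to $H^2(\Sigma)$ uniformly in $\rho$. By dominated convergence they tend to zero strongly as $\rho\to\infty$, hence uniformly on compact subsets of $L^2(\Sigma)$. They commute with derivatives in $(y',\xi)$. With Rellich's theorem we get
\begin{equation}\label{small}
\begin{aligned}
\|\cG_\pm H\|_{\cE^2}&\le C\|H\|_{\cE^0},\\
\|\cG_\pm H\|_{\cE^2}+\|\cG_\pm(H\sgn\sigma)\|_{\cE^2}&\le\epsilon\|H\|_{\cE^1}\qquad\text{if }H=0\text{ for }|y'|\ge L.
\end{aligned}
\end{equation}

In the new coordinates $f(q,\tilde w)=\alpha(q(x(y)))\,\sigma+q(x(y))\,|\sigma|$, so the position of the kink no longer depends on the unknown. It follows that $\eta\mapsto(1+\eta_\sigma)F$ is bounded and Lipschitz from a fixed small ball of $\cE^2$ to $\cE^1$, and its values vanish for $|y'|\ge L$. For the integral term in $F$, use $dx=(1+\eta_\sigma)\,dy$, expand $S_1^+$ in a Fourier series in its first variable, multiply by a cutoff, and apply the composition estimate to each term.

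Apply $\cG_+$ to the right hand side of \eqref{eqeta}. By \eqref{small}, on the ball of radius $R$ in $\cE^2$ the resulting map is bounded by $C(R^2+\epsilon)$ and has Lipschitz constant $C(R+\epsilon)$. It therefore has a fixed point $\eta$ of norm $O(\epsilon)$.

Equation \eqref{eqzeta} is affine in $\zeta$, and now $V=\alpha(q(x(y)))+q(x(y))\sgn\sigma$. Its first two terms on the right are $O(\epsilon)\|\zeta\|_{\cE^2}$ in $\cE^0$. The remaining terms have the form $H_1+H_2\sgn\sigma$, where $H_1,H_2\in\cE^1$ vanish for $|y'|\ge L$ and are uniformly bounded affine functions of $\zeta\in\cE^2$. A second application of \eqref{small} and the contraction principle gives $\zeta$, with norm $O(\epsilon)$.
\end{proof}

For each fixed $\sigma$ put $\ell^\sigma(x,\xi)=\ell-\sigma-\eta(y',\sigma,\xi)$, where $y'$ consists of the first $d-1$ components of $O^Tx$. These functions satisfy the hypothesis of Lemma \ref{lem:radon}(ii), uniformly in $\sigma$.

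\begin{lemma}\label{lem:close}
$\op{wv-\ell}+\op{\,|w|(v-1)}+\op{\,|w|-|\ell^0|\,}\le C\epsilon$.
\end{lemma}
\begin{proof}
Let $\Phi(x(y),\xi)=H(y,\xi)$, where $\sigma\mapsto H\in H^N(\cM)$ is continuous and of class $H^2$ on $(-4L,0)$ and on $(0,4L)$. Let $\|H\|_*$ be the sum of these two $H^2$ norms. The derivative of $\Phi$ in the direction $\theta$ is $H_1=H_\sigma/(1+\eta_\sigma)$. As a function of $\sigma$ with values in $H^N(\cM)$, it has supremum and total variation at most $C\|H\|_*$, including its jump at zero. Taylor's formula along lines parallel to $\theta$ reads
\[\Phi=H|_{\sigma=-4L}+(\ell+4L)\,H_1|_{\sigma=-4L}+\int_{-4L}^{4L}\frac{\ell^\sigma+|\ell^\sigma|}2\,d_\sigma H_1.\]
Lemma \ref{lem:radon}(i), (ii) and Minkowski's inequality give $\op\Phi\le C\|H\|_*$. On $D_1$ the three functions in the statement correspond to
\[H=\sigma\zeta-\eta,\qquad H=|\sigma|\zeta,\qquad H=-(\eta-\eta|_{\sigma=0})\sgn\sigma.\]
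Each has $\|H\|_*\le C\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{th:coe}}
Since $(e,\chi|w|)=T[|w|](\chi e)$, estimate \eqref{c1} follows from Lemmas \ref{lem:radon} and \ref{lem:close}.

Now put $e=q-q^*$, $e'=\alpha(q)-\alpha(q^*)$, $w^*=w_{q^*,\xi}$ and $\bar w=w^*-w$. The function $e'$ is $e$ times a factor bounded in $C^N$. Thus $|e'|\le C|e|$ and $\|e'\|_{-\kappa}\le C\|e\|_{-\kappa}$. Testing \eqref{adjoint} with $U_{q^*,\xi}-U_{q,\xi}$ and using homogeneity, we find
\begin{equation}\label{identity}
Y(q^*,\xi)-Y(q,\xi)=\int\big(Vw^*-f(q^*,w^*)\big)v\,dx=T[wv]e'+T[|w|v]e+\mathrm{Rem},
\end{equation}
where
\[\mathrm{Rem}=\int(e'+e\sgn w)\,\bar w\,v\,dx-\int q^*\big(|w^*|-w^*\sgn w\big)v\,dx.\]
By Lemma \ref{lem:hodo}, $w$ and $v$ are uniformly bounded on $D$. From \eqref{LS} we have $\bar w=\cR_+(f(q,w)-f(q^*,w^*))$. Auxiliary result \ref{aux:res} gives $\|\bar w\|_{H^1(\Omega)}\le C\epsilon(\|\bar w\|+\|e\|)$, and hence $\|\bar w\|_{H^1(\Omega)}\le C\epsilon\|e\|$.

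The bracket in the last integral is bounded by $2|\bar w|$ and vanishes where $|w|>|\bar w|$. Consider a line parallel to $\theta$, and let $b$ be the supremum of $|\chi\bar w|$ on it. The line meets $D$ in a segment, on which $\theta\cdot\nabla w\ge\frac12$. So the part of the segment with $|w|\le b$ has length at most $4b$, and the line contributes at most $Cb^2$. Also, $b^2$ is at most $C$ times the integral of $|\nabla(\chi\bar w)|^2$ over the line. We integrate over all such lines and then interpolate:
\[|\mathrm{Rem}|\le C\big(\|e\|\|\bar w\|+\|\bar w\|_{H^1(\Omega)}^2\big)\le C\epsilon\|e\|^2\le C\epsilon\|e\|_\kappa\|e\|_{-\kappa}\le C\epsilon\|e\|_{-\kappa}.\]
By \eqref{identity} and Lemma \ref{lem:close}, the following hold up to errors of norm $C\epsilon\|e\|_{-\kappa}$ in $L^2(\Xi)$:
\[Y(q^*,\cdot)-Y(q,\cdot)\approx T[\ell]e'+T[|\ell^0|]e,\qquad(e,\chi|w|)\approx T[|\ell^0|]e.\]
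The first relation and Lemma \ref{lem:radon} give \eqref{c2}. By Lemma \ref{lem:radon}(iii), the left hand side of \eqref{c3} is at least $(c_0^2-C\epsilon)\|e\|_{-\kappa}^2$. For large $\rho$ this proves \eqref{c3} with $\Ccoe=c_0^2/2$.\qed

\section{Optimality of the rate}\label{sec:lower}
We prove Theorem \ref{th:lower}. Fix an experiment. Let $\mathbb P_q$ be the joint law of its randomness and of the data up to time $t\ge1$. The states are bounded, so Girsanov's theorem \cite{DZ} gives the Kullback--Leibler divergence
\begin{equation}\label{KL}
\mathrm{KL}(\mathbb P_q,\mathbb P_{q'})=\frac1{2\delta^2}\,\E_q\int_0^t\|u_q-u_{q'}\|_{L^2(\partial\Omega)}^2\,d\tau.
\end{equation}
Here both states are driven by the same realized input. It thus suffices to estimate the integral uniformly over deterministic inputs with $|g|\le1$.

Every state solves a heat equation with bounded right hand side and zero initial value. By interior $L^p$ estimates \cite{LSU}, it is bounded in $W_p^{2,1}(D_1\times(\tau,\tau+1))$ for each $p<\infty$, uniformly in $\tau\ge0$, $g$ and $q$. In particular its gradient is bounded on $D_1$. Choose a cube $Q\subset D$ and a smooth $q^0\in\cK$ with $\|q^0\|_{H^s}\le M/2$ that equals a constant $p_0\in(0,\bar q)$ on $Q$.

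\subsection{Reaction terms with a threshold}
Divide $Q$ into open cubes $Q_j$ of side $h$. Fix a nonzero $\Theta\in C_c^\infty((0,1)^d)$, let $\Theta_j$ be its copy rescaled to $Q_j$, and put $\psi_j=h^2\partial_1^2\Theta_j$. For a small fixed $\varepsilon_0$ and $\varepsilon=\varepsilon_0h^s$, all the functions
\[q_\varsigma=q^0+\varepsilon\sum_j\varsigma_j\psi_j,\qquad\varsigma_j\in\{0,1\},\]
belong to $\cK$. Let $u$ be the state for $q_\varsigma$. Let $u+r_j$ be the state for $q_{\varsigma^j}$, where $\varsigma^j$ is $\varsigma$ with entry $j$ changed. Then $r_j$ has zero initial and Robin data, and
\[D_tr_j-\Delta r_j+V_jr_j=F_j,\qquad F_j=\pm\varepsilon\psi_jH+O(\varepsilon^2)1_{Q_j},\qquad H=\alpha'(p_0)u+|u|,\]
with $0\le V_j\le C$.

In one variable, $|u|''\ge-|u''|$ in the sense of distributions. So on an interval $|u|''$ is a measure of total variation at most $2\int|u''|+2\sup|u'|$. Consequently $\nu_\tau=|\partial_1^2H(\tau)|$ is a measure on $Q$, and $\int_0^t\nu_\tau(Q)\,d\tau\le Ct$.

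Let $\|v\|_{C^{1,1/2}(Q)}\le1$, and let $v_j$ be the first order Taylor polynomial of $v$ at the centre of $Q_j$. As $\psi_j$ has mean zero and $H$ is Lipschitz, $|\int\psi_jHv_j|\le Ch^{d+1}$. Two integrations by parts give the second bound $Ch^2(\nu_\tau(Q_j)+h^d)$. We multiply the two bounds, and use $|v-v_j|\le Ch^{3/2}$ on $Q_j$ and $\varepsilon\le h^{3/2}$. This gives
\begin{equation}\label{cell}
\Big|\int F_j(\tau)v\,dx\Big|^2\le C\varepsilon^2h^{d+3}\big(\nu_\tau(Q_j)+h^d\big).
\end{equation}
Now let $v$ solve $-D_tv-\Delta v+V_jv=0$ with Robin data $\mu\in L^2(\partial\Omega\times(0,t))$, and let $v=0$ from time $t$ on. Then $\iint\mu r_j=\iint F_jv$. The energy estimate gives $\|v\|_{L^2(\Omega\times(0,t))}\le C\|\mu\|$, and interior regularity gives $\|v(\tau)\|_{C^{1,1/2}(Q)}\le C\|v\|_{L^2(\Omega\times(\tau,\tau+1))}$. By duality and \eqref{cell},
\[\sum_j\int_0^t\|r_j\|_{L^2(\partial\Omega)}^2\,d\tau\le Ct\,\varepsilon^2h^{d+3}.\]
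So the average of $\mathrm{KL}(\mathbb P_{q_\varsigma},\mathbb P_{q_{\varsigma^j}})$ over $j$ and $\varsigma$ is at most $C\delta^{-2}t\,h^{2s+2d+3}$. Choose $h\simeq t^{-1/(2s+2d+3)}$ so that this is at most $\frac12$. By Pinsker's inequality the average total variation distance is then at most $\frac12$. Assouad's argument \cite[Chapter 2]{Tsybakov}, that is, the two point testing bound on each $Q_j$ summed over $j$, bounds the average risk from below by a constant times $\varepsilon^2\sum_j\|\psi_j\|^2\simeq h^{2s}$. This proves (i).

\subsection{Smooth reaction terms}
Now take a nonzero $\Theta\in C_c^\infty(\operatorname{int}Q)$ and, for large $k$,
\[q_\vartheta=q^0+\varepsilon_0k^{-s}\Theta(x)\cos(kx_1+\vartheta)\in\cK,\qquad Z=\chi(x)\partial_1-k\,\partial_\vartheta.\]
Each $Z^jq_\vartheta$ is bounded uniformly in $k$. The state $u=u_{q_\vartheta}$ is smooth in $\vartheta$ and, inside $\Omega$, in $x$. For $j\ge1$ the function $Z^ju$ has zero initial and Robin data, and
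\[(D_t-\Delta+\partial_uf)Z^ju=\sum_{i<j}P_{ij}Z^iu+F_j.\]
The $P_{ij}$ are second order operators, independent of $k$, with smooth coefficients supported in $D_1$. The term $F_j$ is a polynomial with bounded coefficients in $Zu,\dots,Z^{j-1}u$ and $Zq_\vartheta,\dots,Z^jq_\vartheta$.

Fix $p>d+2$. We claim that $Z^ju$ is bounded in $L^\infty$ and in $W_p^{2,1}(D_1\times(\tau,\tau+1))$, uniformly in $k,\vartheta,\tau$ and $g$. If this holds below order $j$, the right hand side is bounded in $L^p(\Omega\times(\tau,\tau+1))$. As $\partial_uf\ge0$, comparison with the Robin heat semigroup bounds $Z^ju$ in $L^\infty$. Interior estimates complete the induction.

On $\partial\Omega$ we have $Z=-k\partial_\vartheta$, so $|\partial_\vartheta^ju|\le C_jk^{-j}$ there. By periodicity in $\vartheta$, the traces for $\vartheta=0$ and $\vartheta=\pi$ differ by at most $C_jk^{-j}$. The two parameters are at distance $\simeq k^{-s}$ in $L^2$. With a suitable $k\simeq t^{1/(2j)}$, \eqref{KL} and the two point bound give $\mathfrak R(t)\ge c_jt^{-s/j}$ for large $t$. Since $j$ is arbitrary, (ii) follows.\qed

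\section{Examples}\label{sec:ex}
We consider the reaction term of the potential problem in \cite{KN},
\[qu+\phi(u)\psi(q),\]
in the setting \eqref{plant}. Let $\psi\in C^\infty([0,\bar q])$ with $\psi(0)=0$ and $\psi'>0$, and let $\phi$ be nondecreasing with $\phi(0)=0$.

\subsection{Identification of a potential with a threshold reaction}
For $\phi(u)=\max\{u,0\}$ the reaction term equals $(q+\frac12\psi(q))u+\frac12\psi(q)|u|$. In the parameter $p=\frac12\psi(q)$ it has the form \eqref{f}, with $\alpha(p)=p+\psi^{-1}(2p)$. This change of parameter preserves supports and boundedness in $H^s$, and it is bi-Lipschitz in $L^2$. So Theorem \ref{th:main}(i) applies. In three dimensions the root mean square error is $O((t/\log t)^{-s/(2s+9)})$.

\subsection{General kinetics}
Let $\phi$ be continuous and of class $C^2$ on each closed half line, with one sided slopes $\phi_+'\ne\phi_-'$ at zero. Examples are $u_+/(1+u_+)$ and $u_++u^3$, where $u_+=\max\{u,0\}$. After replacing $u$ by $-u$ if necessary, we have $\phi_+'>\phi_-'$. We take $p=\frac12(\phi_+'-\phi_-')\psi(q)$ and put the higher order part of the reaction term into $\tilde f$. Then Theorem \ref{th:main}(ii) applies, and of $\phi$ only the two slopes need to be known. In contrast, for $\phi(u)=u^3$ or $\phi=0$, Theorem \ref{th:lower}(ii) excludes every algebraic rate.

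\section{Conclusions and outlook}
For reaction terms with a kink at the rest state, and for smooth coefficients supported in a convex interior set, coercivity of an MRAS can be produced from the boundary by finitely many actuators and sensors. The resulting update law converges on the whole admissible set and tolerates persistent noise and higher order model errors. For the unperturbed model it attains the minimax rate up to a logarithm.

The logarithm comes from waiting for transients, and we do not know whether it can be removed. We have not treated rough coefficients, coefficients unknown up to the boundary, diffusion coefficients, or inputs prescribed by another control task. Explicit bounds for $\rho$ and $m$, and numerical tests, would be needed to judge the practical range of the method.

\section*{Appendix}
\begin{auxiliary}\label{aux:res}
$\sup_\omega\|\cR_+\|_{L^2(\Omega)\to H^1(\Omega)}\to0$ as $\rho\to\infty$.
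\end{auxiliary}
\begin{proof}
For all $\phi\in H^1(\Omega)$, the function $v=\cR_+F$ satisfies
\[\int_\Omega\nabla v\cdot\nabla\phi+\int_{\partial\Omega}v\phi+\rho\int_\Omega(v\,\partial_\omega\phi-\phi\,\partial_\omega v)=\int_\Omega F\phi.\]
Taking $\phi=v$ gives $\|v\|_{H^1}^2\le C\|F\|\|v\|$. Consider sequences with $\rho_n\to\infty$ and $\|F_n\|\le1$. Along a subsequence, $\omega_n\to\omega$, and $v_n\to v$ weakly in $H^1$ and strongly in $L^2$. Dividing by $\rho_n$ shows that $\int(v\,\partial_\omega\phi-\phi\,\partial_\omega v)=0$ for all $\phi$. Compactly supported $\phi$ give $\partial_\omega v=0$. Then $\int v\,\partial_\omega\phi=0$ for all $\phi\in C^\infty(\R^d)$, so $v=0$. Hence $\|v_n\|_{H^1}\to0$.
\end{proof}

\begin{auxiliary}\label{aux:kernel}
There is $a>0$ such that $\|K_\pm\|_{C^j(D_2\times D_2\times\Xi)}\le C_j\ee^{-a\rho}$ for all $j$ and all $\rho\ge1$.
\end{auxiliary}
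\begin{proof}
Let $E_\rho$ be the decaying fundamental solution of $-\Delta+\rho^2$. Away from the origin, each of its derivatives is bounded by $C\rho^C\ee^{-\rho|x|}$. We compare both kernels with $\ee^{\mp\rho\omega\cdot(x-x')}E_\rho(x-x')$.

A sine expansion shows that the Dirichlet Green function of $-\Delta+\rho^2$ on $\Sigma_\xi$ decays at a rate larger than $\rho$. So its product with $\ee^{\mp\rho\omega\cdot(x-x')}$ is the kernel of $\cG_\pm$. By the method of images, this Green function differs from $E_\rho(x-x')$ by a signed sum over reflected points. Their distances from $x$ grow linearly and exceed $4L\ge|x-x'|+2L$. This gives the required bound for the slab.

The kernel of $\cR$ differs from $E_\rho(x-x')$ by $-Pg(x)$, where $g=(\partial_\nu+1)E_\rho(\cdot-x')$. Put $\psi=|x-\cdot|$ and $v=\ee^{-\rho\psi}Pg$. As in Agmon's estimate, we test the equation for $Pg$ with $\ee^{-\rho\psi}v$ and use $|\nabla\psi|=1$:
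\[\int_\Omega|\nabla v|^2+\int_{\partial\Omega}v^2=\int_{\partial\Omega}\ee^{-\rho\psi}g\,v.\]
Interior estimates on a ball of radius $\simeq1/\rho$ about $x$ now bound each derivative of $Pg$ at $x$ by $C\rho^C\|\ee^{-\rho\psi}g\|_{L^2(\partial\Omega)}$. The same holds with $g$ replaced by its derivatives in $x'$. By convexity of $D_2$ and compactness, there is $a'>0$ with $|x-x''|+|x''-x'|\ge|x-x'|+a'$ for all $x,x'\in D_2$ and $x''\in\partial\Omega$. After conjugation, the difference and its derivatives are therefore $O(\rho^C\ee^{-a'\rho})$. In both cases, derivatives in $\xi$ only add polynomial factors.
\end{proof}

\begin{auxiliary}\label{aux:runge}
The minimizers in \eqref{ls} are unique. For fixed $\rho$ and every $j$, $\iota_\pm\to0$ in $C^j(D_2\times\Xi)$ as $m\to\infty$.
\end{auxiliary}
\begin{proof}
The map $g\mapsto Pg|_{D_3}$ is injective by unique continuation, which gives uniqueness. Let $F\in L^2(D_3)$ be orthogonal to all $Pb_i$. Then $\cR F$ has zero Cauchy data on $\Gamma$, so it vanishes on the connected set $\Omega\setminus D_3$. Hence $F=(-\Delta+\rho^2)\cR F$ is orthogonal to every entire solution of $(-\Delta+\rho^2)U=0$. All such solutions therefore lie in the closed span of the $Pb_i$ in $L^2(D_3)$.

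Each derivative in $\xi$ of the two target functions in \eqref{ls} is a compact family of entire solutions. Orthogonal projections commute with these derivatives and converge uniformly on compact sets. Interior elliptic estimates turn convergence in $L^2(D_3)$ into convergence in $C^j(D_2)$.
\end{proof}

\end{document}
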